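# Sharp Generic Rates Under Partial Perturbation in the Variable-Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar proved that the variable-metric proximal point algorithm converges linearly for almost every right side of a finite-dimensional maximal monotone inclusion whose solution set is nonempty and bounded. We determine what remains of this when the right side varies only in a subspace $L$. The proximal parameters are assumed to have a finite limit, and the metric changes and relative errors to be summable. For almost every right side in $L$ that admits a solution, the $L$-component of the error is $o(k^{-1/4})$. This improves to $o(k^{-1/2})$, with steps of length $o(k^{-1})$, if $L$ is a hyperplane or represents the cost perturbations of a convex optimization problem. Neither rate can be improved by any prescribed factor tending to zero. We construct continuously differentiable monotone mappings in two and three variables for which such an improvement fails along a subsequence, for almost every right side in $L$. The failure occurs from almost every starting point under exact iterations with prescribed parameters. On an open set of starting points, it occurs however the admissible metrics and errors are chosen within given bounds.

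**Keywords:** *maximal monotone mappings, proximal point algorithm, variable metrics, generic convergence, partial perturbations, lower bounds, progressive decoupling*

## 1 Introduction

Let $T$ be a maximal monotone mapping on a finite-dimensional Hilbert space $\mathcal H$. The proximal point algorithm [10] treats the problem

$$\text{find } \bar z\in Z_u:=T^{-1}(u) \tag{1.1}$$

by repeatedly applying resolvents of $T-u$. It converges whenever a solution exists, but may do so very slowly. Rockafellar [12, Theorem 2.3] showed that slowness is exceptional. For almost every $u$ with $Z_u$ nonempty and bounded, the convergence is Q-linear, even with inexact steps and a changing metric.

That theorem needs every coordinate of $u$ to be free. The discussion following it in [12] identifies this as a shortcoming, since the formulation of a problem may pin some coordinates down. Progressive decoupling [11], the application that motivated [12], is a case in point. Costs may well be uncertain, but the requirement that copies of a variable agree with each other is exact.

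We therefore let $u$ range over a subspace $L$ of codimension $m$, with orthogonal projection $\Pi$. "Almost every" refers to Lebesgue measure on $L$. Product mappings show at once that the full error $z^k-\bar z$ need no longer decay linearly. They leave open the possibility that its perturbed part $\Pi(z^k-\bar z)$ still does. We show that this too is false, and we find the rates that take its place.

| Setting | $\lVert\Pi(z^k-\bar z)\rVert$ | $\lVert z^{k+1}-z^k\rVert$ |
|---|---|---|
| $m=0$, as in [12] | linear | linear |
| $m=1$ | $o(k^{-1/2})$ | $o(k^{-1})$ |
| convex optimization, all costs perturbed, constraints fixed | $o(k^{-1/2})$ | $o(k^{-1})$ |
| $m\ge2$ in general | $o(k^{-1/4})$ | $o(k^{-1/2})$ |

The last three rows hold for almost every $u\in L$ with $Z_u\neq\emptyset$, under conditions (1.2)–(1.4) below. Our main result, Theorem 3.1, is that none of their entries can be improved by a prescribed factor $\eta_k\to0$. Variable metrics do not circumvent these lower bounds. Moreover, in the examples the perturbed component of the solution is as stable as one could wish: it equals $u$.

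For a fixed metric, step estimates of order $k^{-1/2}$ for monotone mappings and $k^{-1}$ for subdifferentials are classical [2], [6]. Gu and Yang [5] established the exact worst case of the former by planar rotations, and slow rotations are an ingredient of our three-dimensional example. Davis and Yin [3, Theorem 2.1] obtained primal errors $o(k^{-1/4})$ for the last iterate of Douglas–Rachford splitting and $o(k^{-1/2})$ for the best iterate, assuming strong convexity. Valkonen [15] derived rates from assumptions of partial subregularity. We assume no such regularity of $T$. Drusvyatskiy, Ioffe and Lewis [4] proved strong generic regularity properties for semialgebraic problems, but their primal-dual results perturb both costs and constraints.

Closest in setting is the recent work of Li, Rockafellar and Sun [7]. They omit the proximal term on a subspace and reduce the iteration to a projected monotone mapping, whose metric subregularity yields linear convergence. The same projected mapping enters our error bound. Our examples show, however, that its regularity does not give linear convergence once the proximal terms are positive definite.

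We use the algorithm of [12]. The mappings $B_k$ are self-adjoint and positive definite, with $\|z\|_{B_k}^2=\langle z,B_kz\rangle$ and $B_{-1}=I$. They satisfy

$$\alpha_k^{-1}\|z\|_{B_{k-1}}\le\|z\|_{B_k}\le\alpha_k\|z\|_{B_{k-1}},\qquad \alpha_k\ge1,\qquad \beta:=\prod\nolimits_{k\ge0}\alpha_k<\infty. \tag{1.2}$$

The proximal parameters and error tolerances satisfy

$$1\le c_k\to c_\infty<\infty,\qquad 0\le\varepsilon_k<1,\qquad \sum\nolimits_k\varepsilon_k<\infty. \tag{1.3}$$

The case $c_\infty=\infty$, also allowed in [12], is not treated here. A *run* for (1.1) is a sequence $z^k$, together with such parameters, for which

$$\|z^{k+1}-P_k(z^k)\|_{B_k}\le\varepsilon_k\min\{1,\|z^{k+1}-z^k\|_{B_k}\},\qquad P_k=\big(I+c_kB_k^{-1}(T-u)\big)^{-1}. \tag{1.4}$$

The run is *exact* if $z^{k+1}=P_k(z^k)$ for all $k$. The definition permits the parameters to be chosen adaptively. By [12, Theorem 2.1], every run converges to some $\bar z\in Z_u$ when $Z_u\ne\emptyset$.

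Section 2 proves the rates in the table. Section 3 constructs the mappings that show them to be optimal.

## 2 Rates that survive a partial perturbation

Consider a run with limit $\bar z\in Z_u$. Let $\Gamma$ be a common upper bound for $\beta$, $\sup c_k$, $\sum\varepsilon_k$ and $\sup(1-\varepsilon_k)^{-1}$. The letter $C$ denotes positive constants that depend only on $\Gamma$ and may change from line to line. Put

$$H_k=B_k^{-1},\qquad p^k=P_k(z^k),\qquad e^k=z^{k+1}-p^k,\qquad w^k=c_k^{-1}B_k(z^k-p^k).$$

Then

$$u+w^k\in T(p^k),\qquad p^{k-1}-p^k=c_kH_kw^k-e^{k-1}. \tag{2.1}$$

Inversion reverses the order of positive-definite mappings, so (1.2) also holds for the $H_k$. The eigenvalues of $B_k$ and $H_k$ lie in $[\beta^{-2},\beta^2]$. With $\gamma_k=\varepsilon_k+\alpha_{k+1}-1$, we have

$$\|B_{k+1}-B_k\|+\|H_{k+1}-H_k\|\le C\gamma_k,\qquad \sum\nolimits_k\gamma_k\le C. \tag{2.2}$$

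Finally, write

$$R_k=\|z^k-\bar z\|_{B_k},\qquad \hat R_k=\|p^k-\bar z\|_{B_k},\qquad s_k=\sup\nolimits_{j\ge k}\|w^j\|.$$

The first lemma adapts standard fixed-metric estimates to this setting.

**Lemma 2.1** (estimates along a run). *For all $k,i\ge0$,*

$$\|e^k\|\le C\varepsilon_k\|w^k\|,\qquad C^{-1}\|w^k\|\le\|z^{k+1}-z^k\|\le C\|w^k\|, \tag{2.3}$$

$$s_k\le C\|w^k\|,\qquad \sum\nolimits_{j>k}\|w^j-w^{j-1}\|^2\le Cs_k^2, \tag{2.4}$$

$$R_k^2-\hat R_k^2=2c_k\langle w^k,p^k-\bar z\rangle+c_k^2\|w^k\|_{H_k}^2,\qquad 0\le\langle w^k,p^k-\bar z\rangle\le\hat R_k(R_k-\hat R_k), \tag{2.5}$$

$$|R_{k+1}-\hat R_k|\le C\gamma_kR_k,\qquad \sup\nolimits_{j\ge k}R_j\le CR_k,\qquad \sum\nolimits_{j\ge k}(R_j-\hat R_j)\le CR_k, \tag{2.6}$$

$$s_{k+i}\le CR_k/\sqrt{i+1}. \tag{2.7}$$

**Proof.** By (1.4), $\|z^k-p^k\|_{B_k}$ lies between $1-\varepsilon_k$ and $1+\varepsilon_k$ times $\|z^{k+1}-z^k\|_{B_k}$. This gives (2.3).

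Monotonicity and (2.1) give $c_j\langle w^j-w^{j-1},H_jw^j\rangle\le\langle w^j-w^{j-1},e^{j-1}\rangle$. Expanding the left side and applying Young's inequality on the right, we get

$$\|w^j\|_{H_j}^2+\tfrac12\|w^j-w^{j-1}\|_{H_j}^2\le(\alpha_j^2+C\varepsilon_{j-1}^2)\,\|w^{j-1}\|_{H_{j-1}}^2.$$

The factors on the right have bounded product. Iteration gives the first part of (2.4), and summation then gives the second.

The identity in (2.5) comes from expanding $z^k-\bar z=(p^k-\bar z)+c_kH_kw^k$. The inner product in it is nonnegative by monotonicity. Its upper bound follows from $c_k\ge1$ and

$$c_k\langle w^k,p^k-\bar z\rangle=\langle B_k(z^k-\bar z),p^k-\bar z\rangle-\hat R_k^2\le R_k\hat R_k-\hat R_k^2.$$

In particular $\hat R_k\le R_k$ and $\|w^k\|\le CR_k$. The first part of (2.6) now follows from (1.2) and (2.3), the second by iteration, and the third by telescoping. Hence $\sum_{j\ge k}\|w^j\|^2\le CR_k^2$ by (2.5), which together with (2.4) gives (2.7). □

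Genericity enters only through the next result, which takes the place of metric subregularity.

**Proposition** (a generic square-root error bound). *For almost every $u\in L$, every $\bar z\in Z_u$ has the property that*

$$\|\Pi(z-\bar z)\|=o(\|w\|^{1/2})\quad\text{as }(z,w)\to(\bar z,0)\text{ with }u+w\in T(z). \tag{2.8}$$

**Proof.** We may assume $L\neq\{0\}$. The mapping $u\mapsto\Pi Z_u$ is monotone on $L$; let $M$ be a maximal monotone extension of it. Mignot's theorem ([8], see also [1]) says that $M$ is single-valued and differentiable at almost every point $u$ of its domain. At such a point there is a constant $\Lambda$ with

$$\|\Pi(z'-\bar z)\|\le\Lambda\|h\|\quad\text{for }\bar z\in Z_u,\ z'\in Z_{u+h}\text{ and all small }h\in L. \tag{2.9}$$

For each closed ball $D\subset\mathcal H$ with rational center and radius, in some fixed basis, the set $E_D=\{u\in L\mid Z_u\cap D\ne\emptyset\}$ is closed. After discarding another null set, we may assume that $u$ is a Lebesgue density point of every $E_D$ that contains it.

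Fix $\bar z\in Z_u$ and $\epsilon>0$, and choose $D\ni\bar z$ of diameter at most $\epsilon$. By density there is $t_0>0$ with the following property. For every $t\in(0,t_0]$ and every unit vector $d\in L$, there is $h\in L$ with $\|h-td\|\le t/2$ and $u+h\in E_D$. We take $t_0$ small enough that (2.9) applies to these $h$.

Suppose $u+w\in T(z)$ and $\|z-\bar z\|\le\epsilon$. Write $\Pi(z-\bar z)=\delta d$ with $\delta\ge0$ and $d$ a unit vector in $L$. Choose $h$ as above and $z'\in Z_{u+h}\cap D$. Monotonicity gives

$$\tfrac12t\delta-\tfrac94\Lambda t^2\le\langle h,z-z'\rangle\le\langle w,z-z'\rangle\le2\epsilon\|w\|.$$

For small $w\ne0$, take $t=(\epsilon\|w\|)^{1/2}$ to obtain $\delta\le(5\Lambda+4)(\epsilon\|w\|)^{1/2}$. For $w=0$, let $t\to0$. Since $\Lambda$ does not depend on $\epsilon$, this proves (2.8). □

**Theorem 2.1** (the general rate). *For almost every $u\in L$ with $Z_u\ne\emptyset$, every run and its limit $\bar z$ satisfy*

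$$\|\Pi(z^k-\bar z)\|=o(k^{-1/4}),\qquad \|z^{k+1}-z^k\|=o(k^{-1/2}).$$

**Proof.** Since $R_k\to0$, (2.7) gives $s_k=o(k^{-1/2})$. By the Proposition,

$$\delta_k:=\sup\nolimits_{j\ge k}\|\Pi(p^j-\bar z)\|\le o(1)\sqrt{s_k}. \tag{2.10}$$

It remains to note that $\|\Pi(z^k-\bar z)\|\le\delta_k+Cs_k$ and to use (2.3). □

In two situations the bound (2.10) can be fed back to improve the estimate of $s_k$. One of them concerns a closed proper convex-concave function $\ell$ on $\mathcal H=\mathcal X\times\mathcal Y$ and its *saddle mapping*

$$T_\ell(x,y)=\partial_x\ell(x,y)\times\partial_y[-\ell](x,y).$$

This mapping is maximal monotone, and $\ell$ is finite on its domain [9, Section 37].

**Theorem 2.2** (doubling of the exponents). *Suppose that either*

(i) *$L$ has codimension one, or*

(ii) *$T=T_\ell$, and $L$ contains $\mathcal X\times\{0\}$ or $\{0\}\times\mathcal Y$.*

*Then, for almost every $u\in L$ with $Z_u\neq\emptyset$, every run and its limit $\bar z$ satisfy*

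$$\|\Pi(z^k-\bar z)\|=o(k^{-1/2}),\qquad \|z^{k+1}-z^k\|=o(k^{-1}).$$

**Proof.** Take $u$ as in the Proposition and set $\sigma_k=ks_k$. We will prove

$$\sigma_{4k}\le o(1)(1+\sigma_k). \tag{2.11}$$

This forces $\sigma_k\to0$ along the powers of 4, and hence along all integers, because $s_k$ is nonincreasing. The theorem then follows from (2.3) and (2.10).

All sums below are over $k<j\le2k$. Put $d^j=p^{j-1}-p^j$ and $\Omega_k=s_k(R_k+\delta_k\sqrt k)$. By (2.7) and (2.10),

$$s_k^2\le C\Omega_k,\qquad \sqrt{k\Omega_k}\le\big[\sigma_k(R_k+o(1)\sqrt{\sigma_k})\big]^{1/2}\le o(1)(1+\sigma_k). \tag{2.12}$$

Suppose that vectors $q^j\in L$ satisfy $\|q^j\|\le Cs_k$ and $\sum\|q^{j+1}-q^j\|\le Cs_k\sqrt k$. Summation by parts against $\Pi(p^j-\bar z)$ then yields

$$\Big|\sum\langle q^j,d^j\rangle\Big|\le C\delta_ks_k\sqrt k\le C\Omega_k. \tag{2.13}$$

*Case* (i). Let $\nu$ be a unit normal to $L$, and write $H_jw^j=q^j+\tau_j\nu$ with $q^j\in L$. These $q^j$ qualify for (2.13) by (2.2), (2.4) and the Cauchy–Schwarz inequality. From (2.1) we have $c_j\|q^j\|^2=\langle q^j,d^j+e^{j-1}\rangle$. Thus $\sum\|q^j\|^2\le C\Omega_k$, and so $\sum\|q^j\|\le C\sqrt{k\Omega_k}$.

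Suppose first that $\|p^j-\bar z\|>4\beta^4\delta_k$ for all $j\in(k,2k]$. Splitting $p^j-\bar z$ along $L$ and $\nu$ gives

$$|\langle B_j\nu,p^j-\bar z\rangle|\ge\beta^{-2}(\|p^j-\bar z\|-\delta_k)-\beta^2\delta_k\ge\tfrac12\beta^{-2}\|p^j-\bar z\|.$$

Substituting $w^j=B_jq^j+\tau_jB_j\nu$ into the inequalities of (2.5), we obtain $|\tau_j|\le C(R_j-\hat R_j)+C\|q^j\|$. By (2.4) and (2.6),

$$\sigma_{4k}\le C\sum\|w^j\|\le CR_k+C\sqrt{k\Omega_k},$$

and (2.12) gives (2.11).

If instead $\|p^j-\bar z\|\le4\beta^4\delta_k$ for some $j\in(k,2k]$, then $R_{j+1}\le C(\delta_k+s_k)$. Now (2.7) gives $\sigma_{4k}\le C\sqrt k(\delta_k+s_k)$, and (2.11) follows from (2.10).

*Case* (ii). By symmetry assume $L\supset\mathcal X\times\{0\}$. Add a linear function to $\ell$ so that $T_\ell=T-u$. Let $w\in T_\ell(x,y)$ and $w'\in T_\ell(x',y')$. The two subgradient inequalities that involve $\ell(x',y)$ combine to give

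$$\ell(x',y')-\ell(x,y)\ge\langle w_x,x'-x\rangle+\langle w'_y,y-y'\rangle.$$

Applied to $p^j$ and $\bar z$ in both orders, this shows $|\ell(p^j)-\ell(\bar z)|\le Cs_kR_k$ for $j\ge k$. Applied to $p^{j-1}$ and $p^j$, it shows

$$\langle w^j,d^j\rangle\le\ell(p^j)-\ell(p^{j-1})+\langle q^j,d^j\rangle,\qquad q^j:=(w_x^j+w_x^{j-1},0)\in L.$$

These $q^j$ qualify for (2.13) by (2.4), so $\sum\langle w^j,d^j\rangle\le C\Omega_k$. By (2.1), (2.3) and (2.4), the same sum is at least $C^{-1}ks_{2k}^2-Cs_k^2$. Therefore $\sigma_{4k}\le2\sigma_{2k}\le C\sqrt{k\Omega_k}$, and (2.11) holds again. □

**Example 2.1** (generic costs with fixed constraints). *Let $\varphi$ be closed, proper and convex on $\mathcal X\times\mathcal Y$. Consider minimizing $\varphi(x,0)-\langle u,x\rangle$ by way of the Lagrangian*

$$\ell(x,y)=\inf\nolimits_\xi\{\varphi(x,\xi)-\langle y,\xi\rangle\}.$$

*For almost every $u\in\mathcal X$ such that $T_\ell(x,y)\ni(u,0)$ is solvable, every run has $\|x^k-\bar x\|=o(k^{-1/2})$ and $\|w^k\|=o(k^{-1})$.*

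**Detail.** This is case (ii) with $L=\mathcal X\times\{0\}$. The iteration is the proximal method of multipliers [13]. The mapping $T_\ell$ is the partial inverse [14] of $\partial\varphi$, and the second component of $w^k$ is the violation of the constraint $\xi=0$. The choice $c_k=1$, $B_k=\operatorname{diag}(r_kI,r_k^{-1}I)$ gives progressive decoupling with parameters $r_k>0$. It satisfies (1.2) when $\sum|\log(r_{k+1}/r_k)|<\infty$. □

## 3 Optimality of the rates

Now let $\mathcal H=\mathbb R\times\mathbb R^m$, with points $z=(x,y)$, and let $L=\mathbb R\times\{0\}$. We identify $u\in\mathbb R$ with $(u,0)$. Our mappings have the form $T=(\partial_x\ell,\,J\nabla_y\ell)$, with one of three patterns:

(I) $m=1$, $J=1$, and $\ell$ is convex in $(x,y)$;

(II) $m=1$, $J=-1$, and $\ell$ is convex in $x$ and concave in $y$;

(III) $m=2$, $J=\operatorname{diag}(-1,1)$, and $\ell$ is convex in $(x,y_2)$ and concave in $y_1$.

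In each case $T$ is a saddle mapping, with no maximizing variables in pattern (I). A run converges *R-linearly* if $\|z^k-\bar z\|=O(r^k)$ for some $r\in(0,1)$.

**Theorem 3.1** (lower bounds for almost every right side). *Let $\eta_k>0$ tend to $0$. For each of the three patterns there is a $C^2$ function $\ell$ with bounded Hessian such that, for every $u\in\mathbb R$, the set $Z_u$ is a single point $\bar z=(u,\bar y)$, and the following statements hold.*

(a) *For almost every $u$, every run that does not converge R-linearly satisfies*

$$\limsup_{k\to\infty}\ \frac1{\eta_k}\min\Big\{k^{1/(2m)}|x^k-u|,\ \ k^{1/m}\|z^{k+1}-z^k\|,\ \ \|z^k-\bar z\|\Big\}=\infty. \tag{3.1}$$

(b) *Fix any $u$ and any $B_k,c_k$ satisfying (1.2) and (1.3). The starting points from which the exact run converges R-linearly lie on countably many Lipschitz curves. In particular they form a null set.*

(c) *For every $u$ and $\Gamma$ there is $\lambda>0$ such that no run with bound $\Gamma$, exact or not, converges R-linearly from a starting point with*

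$$|x^0-u|<\lambda\|y^0-\bar y\|<\lambda^2.$$

The idea is to make $\bar y$ oscillate as a function of $u$ with wavelength of order $t$, while the force acting on $y$ has size $t^2$. An error in $y$ then induces an error of order $t$ in $x$. With one $y$-variable, that error lasts for about $t^{-2}$ iterations. With two, the force can be a rotation, and the error lasts for about $t^{-4}$ iterations. We nest infinitely many such scales in one monotone mapping.

**Scales.** Start from a small absolute constant $\rho_1\in(0,1/4]$, specified below. Given $\rho_j$, choose $t_j$ and then $\rho_{j+1}$ so that

$$0<t_j\le\rho_j^{20},\qquad \eta_k\le\rho_j^{10}\ \text{ for all }k\ge1/t_j,\qquad \rho_{j+1}=t_j^4. \tag{3.2}$$

Define the Weierstrass-type sums $g_j(a)=\sum_{i\le j}\rho_i^2\sin(a/t_i)$ and their limit $g$. Then

$$|g-g_j|\le2\rho_{j+1}^2,\qquad |g_j'|\le2\rho_j^2/t_j,\qquad |g_j''|\le2\rho_j^2/t_j^2,\qquad |g_i'|\le\rho_j^{-1/4}\ \text{ for }i<j. \tag{3.3}$$

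**Building blocks.** Let $A=J$ if $m=1$, and let $A(y_1,y_2)=(y_2,y_1)$ if $m=2$. We need $C^2$ functions $Q_j$ on $\mathbb R^m$ that are convex in $y_i$ when $J_{ii}=1$ and concave in $y_i$ when $J_{ii}=-1$. For an absolute constant $K$, they are to satisfy

$$\begin{gathered}\|\nabla Q_j\|\le K\rho_j,\qquad \|\nabla^2Q_j\|\le K,\qquad Q_j(y)=0\ \text{ for }\|y\|\le\rho_{j+1},\\ \|\nabla Q_j(y)-Ay\|\le K\rho_{j+1}\ \text{ for }\|y\|\le\rho_j.\end{gathered} \tag{3.4}$$

For $m=1$, take $Q_j(0)=Q_j'(0)=0$ and $Q_j''=J\chi_j$. Here $\chi_j:\mathbb R\to[0,1]$ is continuous, equals 1 for $2\rho_{j+1}\le|y|\le\rho_j$, and vanishes for $|y|\le\rho_{j+1}$ and for $|y|\ge2\rho_j$.

For $m=2$, fix a smooth compactly supported function $\theta$ with $\theta(s)=s$ on $[-1,1]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=(\max|\theta|)\,|\theta''|$. The two functions

$$\Theta_\pm(y)=\pm\theta(y_1)\theta(y_2)-\psi(y_1)+\psi(y_2)$$

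are concave in $y_1$ and convex in $y_2$. They have bounded first and second derivatives and equal $\pm y_1y_2$ on the unit disk. Hence

$$Q_j(y)=\rho_j^2\,\Theta_+(y/\rho_j)+\rho_{j+1}^2\,\Theta_-(y/\rho_{j+1})$$

has all the required properties.

**The mapping.** With $\mathbf e_1$ the first coordinate vector of $\mathbb R^m$, set

$$F_j(a,y)=t_j^2Q_j\big(y-g_j(a)\mathbf e_1\big),\qquad F=\sum\nolimits_{j\ge1}F_j,\qquad \ell(x,y)=\max_{a\in\mathbb R}\big\{xa-\tfrac12a^2+F(a,y)\big\}. \tag{3.5}$$

By (3.3) and (3.4),

$$\|\nabla_yF_j\|\le Kt_j^2\rho_j,\qquad |\partial_aF_j|\le2Kt_j\rho_j^3,\qquad \|\nabla^2F_j\|\le7K\rho_j^3. \tag{3.6}$$

Choose $\rho_1$ so small that $\sum_j7K\rho_j^3\le\frac12$. Then $F$ is $C^2$ with $\|\nabla^2F\|\le\frac12$. The maximizer $a$ in (3.5) is therefore unique, and it is a $C^1$ function of $(x,y)$ with bounded derivative. It follows that $\ell$ is $C^2$ with bounded Hessian, and that

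$$T(x,y)=\big(a,\,J\nabla_yF(a,y)\big),\quad\text{where } x=a-\partial_aF(a,y). \tag{3.7}$$

The convexity required of $\ell$ holds because $\ell$ is a maximum of functions convex in the variables concerned. For the concavity in patterns (II) and (III), the Hessian of $F_j$ in $(a,y_1)$ is

$$t_j^2\,\partial_{11}Q_j\begin{pmatrix}-g_j'\\1\end{pmatrix}\begin{pmatrix}-g_j'\\1\end{pmatrix}^{\!\top}-\ t_j^2g_j''\,\partial_1Q_j\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The first term is negative semidefinite. The coefficients of the second have absolute values summing over $j$ to at most $\frac12$. Thus $F-\frac12a^2$ is jointly concave in $(a,y_1)$, and maximizing over $a$ preserves concavity in $y_1$. So $\ell$ has the stated pattern, and $T$ is maximal monotone, Lipschitz and $C^1$.

Given $u$, put $\bar y=g(u)\mathbf e_1$ and $\bar z=(u,\bar y)$. Each $F_j$ vanishes near $(u,\bar y)$ by (3.3) and (3.4). The first and second derivatives of $F$ therefore vanish at that point, and (3.7) gives

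$$T(\bar z)=(u,0),\qquad \nabla T(\bar z)=\Pi. \tag{3.8}$$

**Lemma 3.1** (the mapping at one scale). *Let $j$ be sufficiently large, and write $t=t_j$ and $\rho=\rho_j$. Suppose $z=\bar z+(\xi,\zeta)$ satisfies $\|z-\bar z\|\le\rho^{3/2}$, and let $T(z)=(u+\mu,v)$. Then $\|v\|=O(\rho t^2)$. If also $|\mu|\le t^2$, then*

$$v=t^2JA\zeta+O(t^3),\qquad |\xi|=t^2|g_j'(u)\zeta_m|+O(t^2),\qquad \mu\xi+\langle v,\zeta\rangle=O(t^{2m}). \tag{3.9}$$

*Here $\zeta_m$ is the last coordinate of $\zeta$, and the implied constants are absolute.*

**Proof.** We use (3.7) with $a=u+\mu$ and $y=\bar y+\zeta$. Since $T$ is Lipschitz, $\mu=O(\rho^{3/2})$. For $i<j$, (3.3) gives

$$\|y-g_i(a)\mathbf e_1\|\le\rho^{3/2}+2\rho_{i+1}^2+O(\rho^{5/4})<\rho_{i+1},$$

so $\nabla F_i(a,y)=0$. The bound on $v$ now follows from (3.6).

Put $\phi=g_j(a)-g_j(u)$. Then $|\phi|\le\rho^{-1/4}|\mu|+2\rho^2=O(\rho^{5/4})$. Hence the vector $y-g_j(a)\mathbf e_1=\zeta-\phi\mathbf e_1+O(t^8)$ has norm at most $\rho$. Apply (3.4) to the $j$th term of $F$ and (3.6) to the later terms. This gives

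$$\begin{aligned}v&=t^2JA(\zeta-\phi\mathbf e_1)+O(t^6),\\ \xi&=\mu+t^2g_j'(a)\,\langle\mathbf e_1,A(\zeta-\phi\mathbf e_1)\rangle+O(t^5).\end{aligned} \tag{3.10}$$

If $|\mu|\le t^2$, then (3.3) gives

$$|\phi|\le t,\qquad |g_j'(a)-g_j'(u)|\le1,\qquad |\mu g_j'(a)-\phi|\le t^2.$$

The first two formulas of (3.9) follow, and so does the third when $m=1$. When $m=2$ we have $JA\zeta=(-\zeta_2,\zeta_1)$ and $\langle\mathbf e_1,A\mathbf e_1\rangle=0$. Then (3.10) yields

$$\mu\xi+\langle v,\zeta\rangle=\mu^2+t^2\zeta_2\,[\mu g_j'(a)-\phi]+O(t^6)=O(t^4).\qquad\square$$

The lemma implies that $Z_u=\{\bar z\}$. Otherwise the convex set $Z_u$ would contain a point at distance $\rho_j^2$ from $\bar z$ for every large $j$. But (3.9) with $\mu=0$ and $v=0$ makes that distance $O(t_j)$.

We must next rule out runs that skip over the scales without converging linearly. The tool is a dichotomy of Poincaré–Perron type, proved here with the uniformity we need.

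**Lemma 3.2** (fast and slow sequences). *Given $\Gamma$ and $C_0\ge1$, there is an integer $N$ with the following property. Let the algorithmic parameters have bound $\Gamma$. Suppose that $\omega^k=(\mu_k,v^k)\in\mathbb R\times\mathbb R^m$ satisfies, for all $i\ge k\ge k_0$,*

$$\begin{gathered}\|\omega^i\|\le C_0\|\omega^k\|,\qquad \|v^{k+1}-v^k\|\le\kappa_k\|\omega^k\|,\\ \|\omega^{k+1}-\omega^k+c_{k+1}\Pi H_{k+1}\omega^{k+1}\|\le(\kappa_k+C_0\gamma_k)\|\omega^k\|,\end{gathered} \tag{3.11}$$

*where $0\le\kappa_k\le N^{-2}$ and $\kappa_k\to0$. Then one of the following holds:*

(F) *$\|v^{k_0}\|\le|\mu_{k_0}|$, and $\|\omega^{k_0+iN}\|\le2^{-i}\|\omega^{k_0}\|$ for all $i\ge0$;*

(S) *$0<\|\omega^k\|\le N\|v^k\|$ for all large $k$, and $\|v^{k+1}\|/\|v^k\|\to1$.*

**Proof.** Constants in this proof may depend on $C_0$, but not on $N$. Let $h_k$ be the first coordinate of $H_k\omega^k$. The first diagonal entry of $H_k$ is at least $\beta^{-2}$, so $\|\omega^k\|\le C(|h_k|+\|v^k\|)$.

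Apply $H_{k+1}$ to the vector on the left in the last inequality of (3.11), and take the first coordinate. With (2.2), this gives

$$(1+\beta^{-2})|h_{k+1}|\le|h_k|+C(N^{-2}+\gamma_k)\|\omega^k\|.$$

Summing over $N$ consecutive indices gives $\sum_{i=k+1}^{k+N}|h_i|\le C\|\omega^k\|$. Thus $|h_i|\le C\|\omega^k\|/N$ for at least one $i\in(k,k+N]$. Also, $\|v^i-v^k\|\le C_0\|\omega^k\|/N$ for every such $i$. The first inequality of (3.11) now provides a constant $C_1\ge C_0$ with

$$\|\omega^{k+N}\|\le C_1\|v^k\|+C_1\|\omega^k\|/N.$$

Take $N\ge8C_1^2$. If $\|\omega^k\|\ge4C_1\|v^k\|$, then $\|\omega^{k+N}\|\le\frac12\|\omega^k\|$. When this case occurs at every $k=k_0+iN$, we have (F).

Otherwise $\|\omega^k\|<4C_1\|v^k\|$ for some $k\ge k_0$. Then $\|v^i\|\ge\frac12\|v^k\|>0$ for $k\le i\le k+N$, and

$$\|\omega^{k+N}\|\le(C_1+\tfrac12)\|v^k\|<4C_1\|v^{k+N}\|.$$

The strict inequality therefore recurs every $N$ steps, and $\|\omega^i\|\le8C_0C_1\|v^i\|\le N\|v^i\|$ for all $i\ge k$. The second inequality of (3.11) gives the limit in (S). □

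**Proof of Theorem 3.1.** Consider any run, and write $w^k=(\mu_k,v^k)$. We have

$$w^{k+1}-w^k=(\Pi+E_k)(p^{k+1}-p^k)=(\Pi+E_k)(e^k-c_{k+1}H_{k+1}w^{k+1}),$$

where $E_k$ is the average of $\nabla T-\Pi$ over the segment $[p^k,p^{k+1}]$. By (3.8), $E_k\to0$. By Lemma 2.1, the sequence $w^k$ satisfies (3.11) with $\kappa_k=C\|E_k\|$ and with $C_0$ depending only on $\Gamma$. Lemma 3.2 therefore applies from some $k_0$ onward. Because

$$\|z^k-\bar z\|\le C\sum\nolimits_{i\ge k}\|w^i\|,\qquad \|w^k\|\le C\|z^k-\bar z\|, \tag{3.12}$$

the run converges R-linearly in case (F) and does not in case (S).

*Part* (a). Since $\sum\rho_j<\infty$, the Borel–Cantelli lemma on bounded intervals shows that almost every $u$ satisfies $|\cos(u/t_j)|\ge\rho_j$ for all large $j$. Fix such a $u$. By (3.2) and (3.3),

$$|g_j'(u)|\ge\rho_j^3/(2t_j)\quad\text{for all large }j. \tag{3.13}$$

Take a run in case (S). It never reaches $\bar z$, since by (2.6) it would then stay there. By (3.8), $\|v^k\|=o(\|p^k-\bar z\|)$. Hence (S) and (2.3) give $\|z^{k+1}-z^k\|=o(\|z^k-\bar z\|)$.

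Let $k_j$ be the first index with $\|z^{k_j}-\bar z\|\le\rho_j^2$. Then $k_j\to\infty$, and $\|z^{k_j}-\bar z\|\ge\frac12\rho_j^2$ for large $j$. From now on $j$ is large, $t=t_j$ and $\rho=\rho_j$.

For all $k\ge k_j$, (2.6) gives $\|p^k-\bar z\|\le C\rho^2\le\rho^{3/2}$. The first assertion of Lemma 3.1, together with (S), gives $\|w^k\|\le C\rho t^2\le t^2$. Thus (3.9) applies to every such point $p^k=\bar z+(\xi_k,\zeta^k)$. In particular, (2.5) gives $R_k^2-\hat R_k^2\le Ct^{2m}$. Summing and using (2.6), we find

$$R_k^2\ge R_{k_j}^2\Big(1-C\sum\nolimits_{i\ge k_j}\gamma_i\Big)-C(k-k_j)t^{2m}.$$

Let $n_j=\lceil\rho^5t^{-2m}\rceil$, and let $I_j$ be the set of integers in $[k_j+n_j,\,k_j+2n_j]$. For $k\in I_j$ the last estimate gives $R_k\ge\rho^2/C$. Since $|\xi_k|\le Ct$ and $\|z^k-p^k\|\le Ct^2$, it follows that

$$\|\zeta^k\|\ge\rho^2/C\qquad\text{for }k\in I_j. \tag{3.14}$$

We claim that $|\zeta_m^k|\ge\rho^3$ for some $k\in I_j$. For $m=1$ this follows from (3.14). Suppose it fails for $m=2$. Then $|\zeta_1^k|\ge\rho^2/C$ throughout $I_j$, and the sign of $\zeta_1^k$ is constant there because $\|p^{k+1}-p^k\|\le Ct^2$. By (3.9), $v_2^k=t^2\zeta_1^k+O(t^3)$, so

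$$\Big\|\sum\nolimits_{k\in I_j}c_kw^k\Big\|\ge n_jt^2\rho^2/C\ge\rho^7t^{-2}/C.$$

The right side tends to infinity with $j$. Yet these sums are bounded, by (2.2), (2.3) and the identity

$$c_kw^k=B_k(z^k-\bar z)-B_{k+1}(z^{k+1}-\bar z)+(B_{k+1}-B_k)(z^{k+1}-\bar z)+B_ke^k.$$

This contradiction proves the claim.

At an index $k$ furnished by the claim, (2.3), (3.9), (3.13) and (3.14) give

$$|x^k-u|\ge t\rho^6/C,\qquad \|z^{k+1}-z^k\|\ge t^2\rho^2/C,\qquad \|z^k-\bar z\|\ge\rho^2/C.$$

Also $k\ge\rho^5t^{-2m}$, which implies $k^{1/(2m)}\ge\rho^3/t$, $k^{1/m}\ge\rho^5/t^2$ and $k\ge1/t$. The minimum in (3.1) is therefore at least $\rho^9/C$, while $\eta_k\le\rho^{10}$ by (3.2). Letting $j\to\infty$ proves (3.1).

*Part* (b). Let $z^k$ and $\tilde z^k$ be exact runs with the prescribed parameters, both converging R-linearly. Put $\omega^k=B_k(z^{k+1}-\tilde z^{k+1})$. Subtracting the two iterations gives

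$$\omega^{k+1}-\omega^k=-c_{k+1}(\Pi+\tilde E_k)H_{k+1}\omega^{k+1}+(B_{k+1}-B_k)H_k\omega^k,$$

where $\tilde E_k$ is the average of $\nabla T-\Pi$ over $[z^{k+2},\tilde z^{k+2}]$. Each $P_k$ is nonexpansive in the $B_k$-norm. Hence (3.11) holds with $\kappa_k=C(\|\tilde E_k\|+\gamma_k)$ and with $C_0$ depending only on $\Gamma$.

By (2.6) and (3.8), there are a neighborhood $U$ of $\bar z$ and an index $k_*$, independent of the two runs, such that Lemma 3.2 applies whenever $k_0\ge k_*$ and $z^{k_0},\tilde z^{k_0}\in U$. Alternative (S) is impossible because $\omega^k\to0$ R-linearly. So (F) holds.

Fix $k_0\ge k_*$ and consider all R-linearly convergent exact runs with $z^{k_0}\in U$. By the first inequality in (F), their points $B_{k_0}z^{k_0+1}$ lie on the graph of one Lipschitz function from $\mathbb R$ to $\mathbb R^m$. Each $P_k^{-1}=I+c_kH_k(T-u)$ is Lipschitz, so their starting points lie on a Lipschitz curve. Taking the union over $k_0$ proves (b).

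*Part* (c). If $\lambda$ is small, (2.6) keeps the whole run so close to $\bar z$ that Lemma 3.2 applies to $w^k$ with $k_0=0$. R-linear convergence would force (F), and then (2.4) and (3.12) would give $\|z^0-\bar z\|\le C\|w^0\|$.

On the other hand, monotonicity between $z^0$ and $p^0$ gives $\|w^0\|_{H_0}\le\|T(z^0)-(u,0)\|_{H_0}$. By (3.8),

$$\|w^0\|\le C|x^0-u|+o(\|z^0-\bar z\|).$$

For sufficiently small $\lambda$, these two estimates are incompatible with the condition on $z^0$. □

Additional variables cause no difficulty, so the theorem settles the question in every dimension.

**Corollary** (the exact exponents). *Let $L\ne\{0\}$ have codimension $m\ge1$. Over the class of maximal monotone mappings, neither rate of Theorem 2.2 (if $m=1$) or Theorem 2.1 (if $m\ge2$) can be improved by a prescribed factor $\eta_k\to0$.*

*Over the class of saddle mappings on $\mathcal X\times\mathcal Y$ with $L^\perp=\mathcal X_0\times\mathcal Y_0$, the rates that are optimal in this sense are those of Theorem 2.2 if one of $\mathcal X_0,\mathcal Y_0$ is $\{0\}$, and those of Theorem 2.1 otherwise.*

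**Proof.** Extend a mapping from Theorem 3.1 by the identity in the remaining coordinates. Exact iterations with $B_k=I$ decouple, so parts (a) and (b) carry over the lower bounds.

For saddle mappings, the extension adds convex or concave squares to $\ell$. After interchanging minimization and maximization if necessary, $L$ contains a minimizing coordinate. Use pattern (I) if $\mathcal Y_0=\{0\}$, pattern (II) if $\mathcal X_0=\{0\}$, and pattern (III) otherwise. □

In pattern (II), the function $\Psi(a,y)=\frac12a^2-F(a,y)$ is convex with a Lipschitz gradient. Its conjugate $\varphi=\Psi^*$ is strongly convex and has $\ell$ as its Lagrangian. The rates of Example 2.1 are thus optimal already for progressive decoupling of a strongly convex function of two variables with one linkage constraint.

Finally, the examples separate the positive-definite algorithm of [12] from the semidefinite algorithm of [7]. Because $\Pi Z_u=\{u\}$ for all $u$, exact semidefinite steps with $B_k=\Pi$ give $x^{k+1}-u=(x^k-u)/(1+c_k)$ from every starting point. Now give the unperturbed variables any fixed positive proximal weight, however small. By Theorem 3.1, the same problem then exhibits the slow convergence (3.1) for almost every $u$ and almost every starting point.
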